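\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact dimension-free bounds on the difference between the mean and the median of a function of a Gaussian vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z$ be a standard Gaussian vector in $\R^n$, and let $f(Z)$ be integrable. If $f(x)-|x|^2/2$ is concave, then $\P(f(Z)-\E f(Z)>-1/2)>1/2$ in every dimension, and the threshold $-1/2$ is exact. For any $f\in C^2$, the mean and the median of $f(Z)$ differ by at most the expected operator norm of the Hessian. Both facts come from a reflection principle valid for all closed sets of Gaussian measure at least $1/2$. It follows that the mean exceeds the median by at most a universal constant, as it does for the gamma family, for the squared distance from $Z$ to any set and for first-passage times in finite graphs with independent gamma weights of scale $1$ and shapes at least $1/2$.
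\end{abstract}

\section{Summary and discussion}\label{intro}

Let $Z$ be a standard Gaussian random vector in $\R^n$, with distribution $\ga_n$. Let $N$ be a standard normal random variable, with density $\varphi$ and distribution function $\Phi$. Write $|x|$ for the Euclidean norm and $t_+:=\max(0,t)$. Call $f\colon\R^n\to\R$ \emph{semiconcave} if $x\mapsto f(x)-|x|^2/2$ is concave. Such a function is continuous and satisfies
\begin{equation}\label{eq:semi}
f(y+d)+f(y-d)-2f(y)\le|d|^2\qquad(y,d\in\R^n).
\end{equation}
For $f\in C^2$, semiconcavity means that no eigenvalue of the Hessian $\nabla^2f$ exceeds $1$.

If $X_a$ has the gamma distribution with shape $a>0$ and scale $1$, then
\begin{equation}\label{eq:CR}
\P(X_a-a>0)<1/2<\P(X_a-a>-1/3);
\end{equation}
see Chen and Rubin \cite{CR} and Pinelis \cite{Pin}, who deduced \eqref{eq:CR} from the monotonicity of these probabilities in $a$. Thus the mean and the median stay a bounded distance apart, although the standard deviation $\sqrt a$ is unbounded. These proofs use the explicit density. For $a=n/2$ one may take $X_a=|Z|^2/2$, and our main theorem shows that semiconcavity alone is enough to keep the median from falling far below the mean.

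\begin{theorem}\label{th:1}
For semiconcave $f\colon\R^n\to\R$ with $\E|f(Z)|<\infty$, put
\[
P_f(c):=\P\big(f(Z)-\E f(Z)>c\big).
\]
\begin{enumerate}[\upshape(I)]
\item If $c\le-1/2$, then $P_f(c)>1/2$.
\item If $c\in(-1/2,0)$, then $P_f(c)\ge1-\Phi(r)$, where $r>0$ is the root of the equation $\E(N-r)_+^2=-c$.
\item For each $c>-1/2$ and each $n$, there is a semiconcave convex quadratic polynomial $f$ with $P_f(c)<1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
By rescaling, if $f(x)-L|x|^2/2$ is concave for some $L>0$, then $\E f(Z)-m<L/2$ for every median $m$ of $f(Z)$. No lower bound on $\E f(Z)-m$ holds under this assumption, as the functions $-K|x_1|$ with $K\to\infty$ show. The bound in part (II) tends to $1/2$ as $c\downarrow-1/2$; it is not claimed to be exact.
\end{remark}

The Hessian needs to be controlled only on the average. Let
\[
w(x):=\frac{\E(N-|x|)_+}{\varphi(x)}=1-\frac{|x|\,(1-\Phi(|x|))}{\varphi(x)},
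\]
so that $0<w\le w(0)=1$ and $\E w(N)=1/2$. Let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable.

\begin{theorem}\label{th:2}
Let $f\in C^2(\R^n)$ with $\E|f(Z)|<\infty$, and let $m$ be any median of $f(Z)$. Let $\la(x)$ be the positive part of the largest eigenvalue of $\nabla^2f(x)$. If $1\le p\le\infty$ and $1/p+1/q=1$, then
\begin{equation}\label{eq:Lp}
\E f(Z)-m\le\|w(N)\|_q\,\|\la(Z)\|_p.
\end{equation}
The factor $\|w(N)\|_q$ is the best possible for each $p$ and each $n$. In particular,
\begin{equation}\label{eq:L1}
|\E f(Z)-m|\le\E\|\nabla^2f(Z)\|_{\mathrm{op}}.
\end{equation}
\end{theorem}

Both theorems come from the following reflection principle and the construction behind it.

\begin{theorem}\label{th:3}
Let $A\subseteq\R^n$ be a closed set with $\ga_n(A)\ge\Phi(r)$ for some real $r\ge0$. Then there are random vectors $Z$ and $Z'$ on one probability space, each with distribution $\ga_n$, such that
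\begin{equation}\label{eq:mid}
\frac{Z+Z'}2\in A\quad\text{almost surely (a.s.)}
\end{equation}
and, for all nondecreasing convex $\psi\colon[0,\infty)\to\R$,
\begin{equation}\label{eq:cost}
\E\psi\Big(\frac{|Z-Z'|}2\Big)\le\E\psi\big((|N|-r)_+\big).
\end{equation}
If $A$ is a half-space of measure $\Phi(r)$, then any two standard Gaussian vectors with property \eqref{eq:mid} satisfy the inequality reverse to \eqref{eq:cost}.
\end{theorem}

For $r=0$, the right-hand side of \eqref{eq:cost} is what one gets when $Z'$ is the mirror image of $Z$ in a hyperplane through the origin. So any closed set of measure $1/2$ can serve as a mirror, at no greater cost than a hyperplane. In particular, $\E|Z-Z'|^2\le4$, compared with $2n$ for independent copies.

\begin{corollary}\label{cor:convex}
If $f$ is convex and has a $1$-Lipschitz gradient, then
\[
\P\big(f(Z)-\E f(Z)>0\big)\le1/2<\P\big(f(Z)-\E f(Z)>-1/2\big).
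\]
\end{corollary}

The second inequality here is part (I) of Theorem~\ref{th:1}. The first is due to Kwapie\'n \cite{Kw}; it also follows on applying part (I) to $-Kf$ and letting $K\to\infty$.

\begin{corollary}\label{cor:gamma}
Let $\xi_1,\dots,\xi_k$ be independent gamma random variables with scale $1$ and real shapes at least $1/2$. Let $F\colon(0,\infty)^k\to\R$ be concave, and nondecreasing and $1$-Lipschitz in each coordinate. Then $T:=F(\xi_1,\dots,\xi_k)$ satisfies
\[
\P(T-\E T>-1/2)>1/2.
\]
\end{corollary}

This covers $T=\min_{S\in\mathcal S}\sum_{i\in S}\xi_i$ for any nonempty family $\mathcal S$ of subsets of $\{1,\dots,k\}$. Examples are the first-passage time between two vertices of a finite connected graph, the weight of its minimal spanning tree, and the cost of an optimal assignment. A single path gives the gamma distribution itself.

The reflection principle also compares all pairs of opposite quantiles.

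\begin{corollary}\label{cor:quant}
Let $f$ be as in Theorem~\ref{th:1}. Let $Q$ be the quantile function of $f(Z)$ and $m$ any median. Then, for all nondecreasing convex $\psi\colon\R\to\R$,
\[
\int_0^1\psi\big(Q(u)+Q(1-u)-2m\big)\,du\le\E\psi(N^2).
\]
\end{corollary}

The earlier result closest to Theorem~\ref{th:1} is Kwapie\'n's inequality, which rests on Ehrhard's inequality \cite{Eh}. Applied to $f(x)-|x|^2/2$, it bounds $\E f(Z)-m$ by $n/2$ instead of $1/2$. Other skewness properties of convex functions of $Z$ are given in \cite{Val}, and the semiconvex case of a related deviation inequality is discussed in \cite{GMRS}.

The standard general bounds on $|\E f(Z)-m|$ are the standard deviation $\sigma$ of $f(Z)$ and $\sqrt{\pi/2}\,\E|\nabla f(Z)|$; see \cite{CMP} for the latter. Both are of order $\sqrt n$ for $f(x)=|x|^2/2$, for which the right-hand side of \eqref{eq:L1} is $1$. Normal approximation by the second-order Poincar\'e inequality \cite{Cha} needs two-sided control of the Hessian and brings in the ratio $\|\nabla f(Z)\|_4/\sigma$, which can be arbitrarily large. Finer results are known for particular families, as in \cite{BP,GO}, and in the limit for sums of independent identically distributed terms \cite{Hall}.

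Our main tool, Lemma~\ref{lem:needle}, splits $\ga_n$ into Gaussian measures on lines. Needle decompositions go back to \cite{LS}, among others, and the construction used here is a discrete form of Eldan's stochastic localization \cite{El13}. Klartag \cite{Kl} used that process to split a Gaussian measure into Gaussian measures of low rank. The idea of steering it so as to preserve one integral until the rank drops to one is taken from Eldan, Koehler and Zeitouni \cite{EKZ}, who did this for Ising models. The comparison with a half-line in Lemma~\ref{lem:stop} follows an idea of \cite{El15}. Sums of coupled Gaussian vectors are related to sets of large measure in \cite{Song,HST}. Property \eqref{eq:mid} alone is a short consequence of known theorems (see Lemma~\ref{lem:mirror}); the point of Theorem~\ref{th:3} is the exact bound \eqref{eq:cost}.

For $f(x)=|x|^2/2$, Theorem~\ref{th:1} gives the threshold $-1/2$, so it does not recover the value $-1/3$ in \eqref{eq:CR}. The functions in part (III) have a large linear term. We do not know whether $-1/3$ is valid for all even semiconcave $f$, or in Corollary~\ref{cor:gamma}.

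\bigskip

Theorem~\ref{th:1} has the following meaning for statistical testing. One observes $Y=\theta+Z$ and tests the hypothesis $\theta\in\Theta$, where $\Theta\subseteq\R^n$ is any nonempty set. The likelihood ratio test rejects when $T:=\inf_{\eta\in\Theta}|Y-\eta|^2$ exceeds a critical value $t$. Since $T/2$ is a semiconcave function of $Z$, the power is greater than $1/2$ at every $\theta$ with $\E_\theta T\ge t+1$. If $\Theta$ is convex, then by Corollary~\ref{cor:convex} the power is at most $1/2$ at every $\theta$ with $\E_\theta T\le t$. So, for convex hypotheses, the power crosses $1/2$ within a window of length $1$ on the scale of $\E_\theta T$, whatever the dimension.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{th:3}}\label{reflection}

By a \emph{needle decomposition} we mean a pair $(U,V)$ of random vectors in $\R^n$ such that $|V|\le1$ and $U+NV$ has distribution $\ga_n$ when $N$ is independent of $(U,V)$. For $A\subseteq\R^n$ and $u,v\in\R^n$, put
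\[
A_{u,v}:=\{x\in\R\colon u+xv\in A\}.
\]
We need three lemmas, which are proved in Subsection~\ref{lemmas}. The first is used to obtain the second.

\begin{lemma}\label{lem:needle}
For each Borel set $A\subseteq\R^n$ there is a needle decomposition with $\ga_1(A_{U,V})=\ga_n(A)$ a.s.
\end{lemma}

\begin{lemma}\label{lem:stop}
Let $A\subseteq\R^n$ be a Borel set with $\ga_n(A)\ge\Phi(r)$, where $r\ge0$. Then there is a needle decomposition such that $\ga_1(A_{U,V})\ge1/2$ a.s.\ and, with $N$ independent of $(U,V)$,
\begin{equation}\label{eq:st}
\P(|NV|>y)\le\P(|N|-r>y)\qquad\text{for all }y>0.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:mirror}
If $C\subseteq\R$ is closed and $\ga_1(C)\ge1/2$, then there are standard normal random variables $N$ and $N'$ with $(N+N')/2\in C$ a.s.
\end{lemma}

Let $A$ be as in Theorem~\ref{th:3}, and take $(U,V)$ from Lemma~\ref{lem:stop}. Let $\Pi$ be the weakly compact set of all probability measures on $\R^2$ with both marginals $\ga_1$. Consider the triples $(u,v,\pi)\in\R^n\times\R^n\times\Pi$ such that
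\[
\pi\big(\{(x,x')\colon(x+x')/2\in A_{u,v}\}\big)=1.
\]
Since $A$ is closed, these triples form a closed set. Its $(u,v)$-sections are compact, and by Lemma~\ref{lem:mirror} they are nonempty whenever $\ga_1(A_{u,v})\ge1/2$. A Borel set with compact sections admits a Borel selection from its nonempty sections \cite[Theorem~18.18]{Ke}; denote one by $\pi_{u,v}$.

Let $(N,N')$ have conditional distribution $\pi_{U,V}$ given $(U,V)$, and put
\begin{equation}\label{eq:ZZ}
Z:=U+NV,\qquad Z':=U+N'V.
\end{equation}
Each of $N$ and $N'$, taken separately, is standard normal and independent of $(U,V)$. Hence $Z$ and $Z'$ have distribution $\ga_n$, and \eqref{eq:mid} holds by construction. Since $|Z-Z'|\le|NV|+|N'V|$, the convexity and monotonicity of $\psi$, together with \eqref{eq:st}, give
\[
\E\psi\Big(\frac{|Z-Z'|}2\Big)\le\E\psi(|NV|)\le\E\psi\big((|N|-r)_+\big).
\]

For the last assertion, we may take $A=\{x\colon x_1\le r\}$. Then \eqref{eq:mid} reads $Z_1+Z'_1\le2r$. So, for $y>0$, the events $\{Z_1>r+y\}$ and $\{Z'_1>r+y\}$ are disjoint, and $|Z-Z'|/2>y$ on each of them. Thus
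\[
\P(|Z-Z'|/2>y)\ge2(1-\Phi(r+y))=\P(|N|-r>y),
\]
which yields the reverse of \eqref{eq:cost}. \qed

\subsection{Proofs of Lemmas~\ref{lem:needle}--\ref{lem:mirror}}\label{lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
For $n=1$, take $(U,V)=(0,1)$. Let $n\ge2$, and let $\mathcal D$ be the set of distributions of needle decompositions. It is weakly closed. It is also tight, because $|V|\le1$ and $\E|U|^2\le n$. So $\mathcal D$ is compact.

For bounded Borel $g\colon\R^n\to\R$ and $\mu\in\mathcal D$, put
\[
G(u,v):=\E g(u+Nv),\qquad\delta_g(\mu):=\int|G(u,v)-\E g(Z)|\,\mu(du,dv).
\]
By the definition of $\mathcal D$,
\[
|\delta_g(\mu)-\delta_{\tilde g}(\mu)|\le2\E|g(Z)-\tilde g(Z)|\qquad\text{for all }\mu\in\mathcal D.
\]
If $g\in C_c^\infty(\R^n)$, then $\delta_g$ is continuous on $\mathcal D$, and such $g$ are dense in $L^1(\ga_n)$. Therefore $\delta_{1_A}$ is a uniform limit of these continuous functions, and so it attains its infimum. The lemma says that this infimum is $0$. Hence it is enough to show that $\inf_{\mathcal D}\delta_g=0$ for each $g\in C_c^\infty(\R^n)$.

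Fix such a $g$, and let $K$ bound both $|\nabla g|$ and $\|\nabla^2g\|_{\mathrm{op}}$. For positive semidefinite matrices $S$, put
\[
\Psi(u,S):=\E g(u+S^{1/2}Z).
\]
The gradient and the Hessian of $\Psi$ in $u$ are also bounded by $K$.

Take a natural $j$, and let $\vp:=1/j$ and $\ell:=nj$. Let $N_1,N_2,\dots$ be independent copies of $N$. Starting from $U_0:=0$ and $S_0:=I$, define
\[
U_{k+1}:=U_k+\sqrt\vp\,N_{k+1}e_k,\qquad S_{k+1}:=S_k-\vp\,e_ke_k^\top,
\]
where $e_k$ is chosen as follows. Let $E_k$ be the span of the eigenvectors of $S_k$ with eigenvalues at least $\vp$. If $\dim E_k\le1$, let $e_k:=0$. Otherwise, let $e_k$ be a unit vector in $E_k$ orthogonal to $\nabla_u\Psi(U_k,S_k)$. For a Borel choice, normalize the first nonzero column of the orthogonal projector onto the subspace of such vectors.

Since $e_k\in E_k$, we have $0\le S_{k+1}\le S_k\le I$. Each step with $e_k\ne0$ lowers the trace by $\vp$, and once $e_k=0$ the process stays constant. Hence $\dim E_\ell\le1$, and we can write, measurably in $S_\ell$,
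\[
S_\ell=VV^\top+B,\qquad|V|\le1,\quad0\le B\le\vp I.
\]

Averaging the Gaussian measure with mean $U_{k+1}$ and covariance $S_{k+1}$ over $N_{k+1}$ gives the one with mean $U_k$ and covariance $S_k$. So $M_k:=\Psi(U_k,S_k)$ is a martingale with $M_0=\E g(Z)$. For the same reason, if $Z$ is independent of $N_1,N_2,\dots$, then $U_\ell+S_\ell^{1/2}Z$ has distribution $\ga_n$. Thus, with $U:=U_\ell+B^{1/2}Z$, the pair $(U,V)$ is a needle decomposition.

Taylor's formula and the orthogonality of $e_k$ to the gradient give
\[
|\Psi(U_{k+1},S_k)-\Psi(U_k,S_k)|\le K\vp N_{k+1}^2/2.
\]
The identity $\Psi(u,S_k)=\int\Psi(u+\sqrt\vp\,xe_k,S_{k+1})\,\ga_1(dx)$ and Taylor's formula give
\[
|\Psi(U_{k+1},S_{k+1})-\Psi(U_{k+1},S_k)|\le K\vp/2.
\]
Martingale increments are orthogonal and $\E(1+N^2)^2=6$, so that
\[
\E(M_\ell-M_0)^2\le\tfrac32K^2\vp^2\ell=\tfrac32K^2n\vp.
\]
Finally, $G$ is $K$-Lipschitz in $u$, whence $\E|G(U,V)-G(U_\ell,V)|\le K\sqrt{n\vp}$. As $M_\ell=\E(G(U,V)\mid U_\ell,S_\ell)$, the same bound holds for $\E|M_\ell-G(U_\ell,V)|$. Altogether,
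\[
\E|G(U,V)-\E g(Z)|\le4K\sqrt{n\vp},
\]
which tends to $0$ as $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
If $\ga_n(A)=1$, take $(U,V)=(Z,0)$. If $\ga_n(A)=1/2$, then $r=0$ and Lemma~\ref{lem:needle} suffices. In the remaining case, increasing $r$ if necessary, assume that $\ga_n(A)=\Phi(r)$ with $r>0$.

Take $(U^0,V^0)$ from Lemma~\ref{lem:needle}, and let $W$ be an independent standard Brownian motion in $\R$. We argue conditionally on $(U^0,V^0)$. The set $C:=A_{U^0,V^0}$ has measure $\Phi(r)$. For $t\in[0,1)$, put
\[
p(t,x):=\ga_1\big(\{z\colon x+\sqrt{1-t}\,z\in C\}\big)\in(0,1),\qquad R_t:=\Phi^{-1}(p(t,W_t)).
\]
The process $p(t,W_t)$ is a martingale, and it converges a.s.\ to $1_C(W_1)$ as $t\uparrow1$. Among the sets $D\subseteq\R$ of a given measure, half-lines maximize $|\int_Dz\,\ga_1(dz)|$. Therefore
\[
\sqrt{1-t}\,|\partial_xp(t,x)|=\Big|\int z\,1_C(x+\sqrt{1-t}\,z)\,\ga_1(dz)\Big|\le\varphi\big(\Phi^{-1}(p(t,x))\big).
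\]
By It\^o's formula, with $\beta_t:=\partial_xp(t,W_t)/\varphi(R_t)$,
\[
dR_t=\beta_t\,dW_t+\tfrac12R_t\beta_t^2\,dt,\qquad R_0=r,\qquad(1-t)\beta_t^2\le1.
\]

Let $\tau$ be the first zero of $R$ in $[0,1)$, with $\tau:=1$ if there is none. Put
\[
U:=U^0+W_\tau V^0,\qquad V:=\sqrt{1-\tau}\,V^0.
\]
By the strong Markov property, $U+NV$ is distributed as $U^0+W_1V^0$, so $(U,V)$ is a needle decomposition. If $\tau<1$, then $\ga_1(A_{U,V})=p(\tau,W_\tau)=1/2$. If $\tau=1$, then $p(t,W_t)>1/2$ for all $t<1$, so that a.s.\ $W_1\in C$; in this case $U\in A$, $V=0$ and $A_{U,V}=\R$.

To prove \eqref{eq:st}, fix $y>0$ and put $H(s,\rho):=2\big(1-\Phi(\rho+y/\sqrt s)\big)$ for $s>0$. Direct differentiation shows that $H_s>0$ and $H_{\rho\rho}+\rho H_\rho=2sH_s$. So the drift of the bounded process $H(1-t,R_t)$ is
\[
\big((1-t)\beta_t^2-1\big)H_s(1-t,R_t)\le0,
\]
and this process is a nonnegative supermartingale on $[0,1)$. Stopping it at $\min(\tau,t)$ and letting $t\uparrow1$, we get
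\[
\P(\sqrt{1-\tau}\,|N|>y)=\E\big[H(1-\tau,0);\,\tau<1\big]\le H(1,r)=\P(|N|-r>y).
\]
Since $|V|\le\sqrt{1-\tau}$, inequality \eqref{eq:st} follows.
\end{proof}

Lemma~\ref{lem:mirror} combines two known results, needed here only on the real line.

\begin{proposition}[Ehrhard \cite{Eh}, Borell \cite{Bo}]\label{prop:EB}
If $K$ and $O$ are Borel subsets of $\R$ of positive measure, then
\[
2\,\Phi^{-1}\big(\ga_1(\tfrac12K+\tfrac12O)\big)\ge\Phi^{-1}(\ga_1(K))+\Phi^{-1}(\ga_1(O)).
\]
\end{proposition}

\begin{proposition}[Strassen \cite{St}]\label{prop:St}
Let $\mu$ and $\nu$ be probability measures on $\R$, and let $\Gamma\subseteq\R^2$ be closed. Suppose that, for each compact $K\subseteq\R$,
\[
\mu(K)\le\nu\big(\{x'\colon(x,x')\in\Gamma\text{ for some }x\in K\}\big).
\]
Then some probability measure on $\Gamma$ has marginals $\mu$ and $\nu$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
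Apply Proposition~\ref{prop:St} with $\mu=\nu=\ga_1$ and $\Gamma:=\{(x,x')\colon(x+x')/2\in C\}$. For compact $K$, let $O$ be the complement of the closed set $\{2y-x\colon y\in C,\ x\in K\}$. We must check that $\ga_1(K)+\ga_1(O)\le1$, and we may assume that both terms are positive. The open set $\frac12K+\frac12O$ does not meet $C$, so its measure is at most $1/2$. Proposition~\ref{prop:EB} gives $\Phi^{-1}(\ga_1(K))+\Phi^{-1}(\ga_1(O))\le0$, which is the required inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1}}

\emph{Part (I).} It is enough to treat $c=-1/2$. Suppose that $P_f(-1/2)\le1/2$, and put $b:=\E f(Z)-1/2$. Then the closed set $A:=\{f\le b\}$ has measure at least $1/2$. Take $Z$ and $Z'$ as in \eqref{eq:ZZ}, with $r=0$, and let $Y:=(Z+Z')/2$. By \eqref{eq:mid}, \eqref{eq:semi} and $|V|\le1$, a.s.
\begin{equation}\label{eq:chain}
\begin{aligned}
f(Z)+f(Z')-2b&\le f(Z)+f(Z')-2f(Y)\\
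&\le\Big(\frac{N-N'}2\Big)^2\le\frac{N^2+N'^2}2.
\end{aligned}
\end{equation}
Both ends of \eqref{eq:chain} have expectation $1$, so all three inequalities are a.s.\ equalities. Hence, a.s., $N'=-N$, $Y=U$, $f(U)=b$, and
\[
f(U+NV)+f(U-NV)-2f(U)=N^2.
\]

Recall that $N$ is independent of $(U,V)$. By Fubini's theorem there are $u$ and $v$ with $|v|\le1$, $f(u)=b$ and $\ga_1(A_{u,v})\ge1/2$ for which the concave function $g(x):=f(u+xv)-x^2/2$ satisfies $g(x)+g(-x)=2g(0)$ for almost all $x$. Such a function is affine, so $f(u+xv)=b+\kappa x+x^2/2$ for some real $\kappa$. But then $A_{u,v}$ is the segment with endpoints $0$ and $-2\kappa$, whose measure is less than $1/2$. This contradiction proves part (I).

\emph{Part (II).} The function $r\mapsto\E(N-r)_+^2$ is continuous and strictly decreasing on $[0,\infty)$, from $1/2$ to $0$, so the root $r$ is well defined. Suppose that $P_f(c)<1-\Phi(r)$. Then the set $A:=\{f\le\E f(Z)+c\}$ has measure at least $\Phi(r')$ for some $r'>r$. By Theorem~\ref{th:3} and \eqref{eq:semi},
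\[
-2c\le\tfrac14\E|Z-Z'|^2\le\E(|N|-r')_+^2=2\E(N-r')_+^2<-2c,
\]
a contradiction.

\emph{Part (III).} Fix $\delta>0$. For all large $K$, we have $Kx+x^2/2\le\delta$ on the interval $[-2K,\delta/(K+1)]$, and so
\begin{equation}\label{eq:example}
\P(KN+N^2/2\le\delta)\ge\Phi\Big(\frac\delta{K+1}\Big)-\Phi(-2K)>\frac12.
\end{equation}
Take $\delta:=c+1/2$ and $f(x):=Kx_1+x_1^2/2$. Then $\E f(Z)=1/2$, and \eqref{eq:example} says that $P_f(c)<1/2$. \qed

\subsection{Proof of Theorem~\ref{th:2}}

Take $Z$ and $Z'$ as in \eqref{eq:ZZ}, for $A:=\{f\le m\}$ and $r=0$. Let $h(x):=f(U+xV)$. Then $h\big((N+N')/2\big)\le m$ a.s., and $h''(s)\le\la(U+sV)$ because $|V|\le1$.

Put $k_s(x):=(x-s)_+$ for $s\ge0$ and $k_s(x):=(s-x)_+$ for $s<0$. Taylor's formula reads
\[
h(x)=h(0)+h'(0)x+\int_\R h''(s)k_s(x)\,ds.
\]
Each $k_s$ is convex and nonnegative. So the bracket below lies between $0$ and $(k_s(N)+k_s(N'))/2$, and
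\begin{align*}
\frac{f(Z)+f(Z')}2-m
&\le\int_\R h''(s)\Big[\frac{k_s(N)+k_s(N')}2-k_s\Big(\frac{N+N'}2\Big)\Big]\,ds\\
&\le\int_\R\la(U+sV)\,\frac{k_s(N)+k_s(N')}2\,ds.
\end{align*}
Each of $N$ and $N'$ is independent of $(U,V)$, and $\E k_s(N)=w(s)\varphi(s)$. Taking expectations, we obtain
\[
\E f(Z)-m\le\E\big[\la(U+NV)\,w(N)\big]=\E\big[\la(Z)\,w(N)\big].
\]
Now \eqref{eq:Lp} follows by H\"older's inequality. Its case $p=1$, applied to $f$ and to $-f$, gives \eqref{eq:L1}.

To see that the constant is exact, take a continuous $\chi\colon\R\to[0,1]$ and put
\[
f(x):=Kx_1+\int_\R\chi(s)k_s(x_1)\,ds\le Kx_1+x_1^2/2.
\]
Then $\la(x)=\chi(x_1)$ and $\E f(Z)=\E[\chi(N)w(N)]$. Given $\delta>0$, inequality \eqref{eq:example} shows that $m\le\delta$ for large $K$. So no constant smaller than $\E[\chi(N)w(N)]/\|\chi(N)\|_p$ can serve in \eqref{eq:Lp}. For $p>1$, this ratio equals $\|w(N)\|_q$ when $\chi=w^{q-1}$. For $p=1$, it tends to $w(0)=\|w(N)\|_\infty$ as the support of $\chi$ shrinks to $\{0\}$. \qed

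\subsection{Proofs of Corollaries~\ref{cor:gamma} and~\ref{cor:quant}}

Corollary~\ref{cor:gamma} needs one more lemma.

\begin{lemma}\label{lem:gamma}
Let $a\in[1/2,1]$, and let $h\colon\R\to(0,\infty)$ be the smooth increasing function for which $h(N)$ is distributed as $X_a$. Then $h''\le1$.
\end{lemma}

\begin{proof}
By Caffarelli's contraction theorem \cite{Ca}, if a probability measure on $\R$ has a log-concave density with respect to $\ga_1$, then the nondecreasing map taking $\ga_1$ to that measure is $1$-Lipschitz. The density of $\sqrt{2X_a}$ with respect to $\ga_1$ is proportional to $x^{2a-1}1_{\{x>0\}}$, which is log-concave. So $\sqrt{2h}$ is $1$-Lipschitz; that is,
\[
s:=(h')^2/h\in(0,2].
\]
The change of variables formula gives $\ln h'(x)=\text{const}-x^2/2+h(x)+(1-a)\ln h(x)$. Differentiating twice and multiplying by $h$, we get
\[
\frac{h\,h'''}{h'}=\frac{(h'')^2}s+h\,(h''-1)+(1-a)(h''-s).
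\]
Wherever $h''>1$, the right-hand side exceeds $\frac12-(1-a)\ge0$, so that $h'''>0$. Thus, if $h''(x_0)>1$ for some $x_0$, then $h''\ge h''(x_0)$ on $[x_0,\infty)$. This gives $\liminf_{x\to\infty}2h(x)/x^2>1$, which contradicts the Lipschitz property of $\sqrt{2h}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
Any $a\ge1/2$ is the sum of $\lceil a\rceil$ equal numbers in $[1/2,1]$. So, by Lemma~\ref{lem:gamma}, we may take $\xi_i=\sum_jh_i(Z_{ij})$, where the $Z_{ij}$ are finitely many independent standard normal variables and $h_i''\le1$. The function $F$ is the minimum of its supporting affine functions $b+\sum_it_ix_i$, and for each of these all the $t_i$ lie in $[0,1]$. Every function
\[
(z_{ij})\mapsto b+\sum_{i,j}\big(t_ih_i(z_{ij})-z_{ij}^2/2\big)
\]
is then concave, and hence so is their minimum. Thus $T$ is a semiconcave function of $(Z_{ij})$. It is integrable because $F$ is Lipschitz, and part (I) of Theorem~\ref{th:1} applies.
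\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quant}]
Use Theorem~\ref{th:3} with $A:=\{f\le m\}$ and $r=0$. The function $t\mapsto\psi(t^2)$ is convex and nondecreasing on $[0,\infty)$. So \eqref{eq:semi} and \eqref{eq:cost} give
\[
\E\psi\big(f(Z)+f(Z')-2m\big)\le\E\psi\big(|Z-Z'|^2/4\big)\le\E\psi(N^2).
\]
For two integrable random variables with given distributions, the expectation of a convex function of their sum is smallest when they are oppositely ordered \cite{CSS}. Hence the left-hand side is at least $\int_0^1\psi(Q(u)+Q(1-u)-2m)\,du$.
\end{proof}

\end{document}
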